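# Payoff Identity and Welfare Dissipation for Follow-the-Regularized-Leader Bidders in First-Price Auctions with Time-Varying Number of Bidders

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Revenue equivalence rests on two facts about equilibrium: the allocation determines the payoffs, and the symmetric first-price auction is efficient. This study asks what becomes of both facts when a bidder learns by follow-the-regularized-leader (FTRL), for example by Hedge. We assume values in $[0,1]$, full feedback, a separable regularizer, and no overbidding.

We prove that, against arbitrary rivals, the history of allocations still determines the learner's payoff up to a vanishing error. Myerson's integral is replaced by the square of the functional that governs longest increasing subsequences.

Efficiency does not survive. Let values be i.i.d. with a continuous, full-support distribution, and let one permanent participant run FTRL with exponential forgetting. Every irreducible Markov fluctuation of the number of bidders, on the time scale of the learner's memory, causes a long-run welfare loss that stays bounded away from zero as regret vanishes, whatever the rivals do. Under a regularity condition on the density, so does every non-constant periodic fluctuation. In a shrinking market, either welfare is lost or the learner earns strictly less than in the second-price auction.

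## KEYWORDS

Auction, Revenue Equivalence, Follow-the-Regularized-Leader, Time-Varying Game, Longest Increasing Subsequence

## 1 INTRODUCTION

The classical comparison of first-price and second-price auctions has two steps [16, 17]. The envelope theorem shows that a bidder's payoff is the integral of its winning probability over values. Symmetry shows that both formats give the item to the bidder who values it most. Payoffs and revenue must then agree. Both steps use equilibrium, whereas bids in ad auctions come from learning algorithms in markets that keep changing.

### 1.1 Time-Varying Environment

Uncertainty about the number of bidders does not by itself break the equivalence in equilibrium [13]. Fujimoto, Ariu, and Abe [10] showed that learning can break it; see also their work on time-varying values [11]. Their bidders share one estimate of the number of rivals and update it by gradient ascent. For a class of value distributions, persistent variation lowers payoffs and can move revenue in either direction.

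In that model, all bidders use the same increasing bid function from a one-parameter family, so the allocation is efficient by construction. Two questions remain. What determines payoffs when a standard algorithm learns the whole bid function? Can the allocation then stay efficient at all?

### 1.2 Variational Approach

Self-play in Bayesian first-price auctions is difficult to solve even in a static market. Convergence is known for some priors and dynamics [1, 4], and fictitious play can cycle [14]. We therefore look for a law that one learner obeys against all opponents.

The closest work is by Braverman, Mao, Schneider, and Weinberg [5]. They introduced mean-based learners and showed that a falling reserve price can extract more than Myerson's revenue from one who never overbids. Their linear program gives the optimal revenue from one buyer, and it meets formal obstacles with several buyers [6]. Algorithms that learn in quantile space restore Myerson's revenue bound [15, 19]; our results do not cover them. These works optimize or bound revenue. We give an asymptotically exact payoff formula for every allocation history of an FTRL bidder.

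The functional in this formula is due to Deuschel and Zeitouni [9], and its Hamilton–Jacobi equation appears in [2, 7]. To our knowledge, its connection to auctions is new. We also use the known fact that the regret of FTRL cannot be very negative [3, 12], and a comparison argument in the style of [8].

### 1.3 Our Contribution

The results concern *leader-following* bidders (Def. 1). This class contains full-feedback FTRL with a separable regularizer and no overbidding.

- **We prove a payoff identity out of equilibrium.** The cumulative payoff of each value is the squared chain length of the allocation history, up to an explicit error (Thm. 4.1). Nothing is assumed about the rivals or the value distribution.
- **We prove that a time-varying number of bidders destroys welfare.** For i.i.d. values with a continuous, full-support distribution, this holds whenever the first change is upward (Cor. 4.4). With forgetting, it holds in the long run for every irreducible Markov pattern and, under Asm. 2, every non-constant periodic pattern (Thm. 4.5). One permanent learner suffices.
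- **We rank the formats in shrinking markets.** If the welfare loss vanishes, the learner strictly loses, and under symmetric play the seller strictly gains (Thm. 4.6). For power distributions and one change, we determine exactly when the loss can vanish (Thm. 5.1).

## 2 PRELIMINARY: STATIC ENVIRONMENT

### 2.1 Setting

A focal bidder faces $m\in\{1,\dots,N\}$ rivals. Values are private and drawn independently from a distribution $F$ on $[0,1]$. The highest bid wins. The winner pays its own bid in the first-price auction and the highest losing bid in the second-price auction. As in [10], second-price bidders are truthful.

### 2.2 Equilibrium Payoff

Let $X(x)$ be the winning probability of value $x$. In equilibrium, its payoff is $\int_0^xX(z)\,dz$ [16]. For continuous $F$, efficiency means $X=F^m$, so both formats give the payoff

$$\Gamma_m(x):=\int_0^xF(z)^m\,dz. \tag{1}$$

## 3 TIME-VARYING NUMBER OF BIDDERS

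### 3.1 Learning of Bidding

A *run* divides the time interval $(0,1]$ into finitely many rounds $(t_{k-1},t_k]$. The length of a round is its weight. The following data are constant in each round.

- A bid $b$ wins with probability $h_t(b)$, where $h_t:[0,1]\to[0,1]$ is nondecreasing. A winning bid is paid.
- With value $x$, the focal bidder draws $b\in[0,x]$ from a distribution $\pi_t(\cdot|x)$, measurable in $x$.

Write $\mathbb E$ for the expectation over this draw. The allocation, payoff, and cumulative payoff are

$$X(x,t):=\mathbb E[h_t(b)],\quad w(x,t):=\mathbb E[(x-b)h_t(b)],\quad W(x,t):=\int_0^tw(x,s)\,ds.$$

The record of a bid, the best payoff in hindsight, and the gap of a bid are

$$H(b,t):=\int_0^th_s(b)\,ds,\quad U(x,t):=\sup_b\,(x-b)H(b,t),\quad g:=U(x,t)-(x-b)H(b,t).$$

The function $U(\cdot,t)$ is defined on $[0,\infty)$. It is nondecreasing and $t$-Lipschitz, and $U(0,t)=0$.

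**Definition 1 (Leader-following).** *A run is $\epsilon$-leader-following if, for all $x$ and $t$,*

*(a) $X(\cdot,t)$ is nondecreasing;*

*(b) $\mathbb E[g]\le\epsilon$;*

*(c) $|W(x,t)-U(x,t)|\le\epsilon$.*

Condition (b) is a form of the mean-based property [5]. Condition (c) says that regret is small in absolute value.

**Example 1 (FTRL).** Bids lie in a finite grid $B\ni0$, and $h$ is extended to $[0,1]$ by rounding bids down. For each $x$, the bidder keeps scores

$$s_0=0,\qquad s_k(x,b)=\gamma s_{k-1}(x,b)+\mu\,(x-b)h_k(b).$$

In round $k$, it plays the distribution $\pi$ on $B\cap[0,x]$ that maximizes $\langle\pi,s_{k-1}\rangle-\mathcal R(\pi)/\eta$. Here $\mathcal R(\pi)=\sum_{b\in B}\psi(\pi_b)$, where $\psi$ is continuous, strictly convex, and differentiable on $(0,1)$. On the simplex, $\mathcal R$ is 1-strongly convex in $\ell_1$ and takes values in $[0,A]$. Hedge is a case with $A=\log|B|$. For an integer $M$, set $\eta=\sqrt{AM}$. There are two versions.

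- *Without forgetting:* $\gamma=1$ and $\mu=1/M$. The run has $M$ rounds of equal length.
- *With memory $M$:* $\gamma=e^{-1/M}$ and $\mu=1-\gamma$. The run has any number $K\ge M$ of rounds, and round $k$ has length proportional to $\gamma^{-k}$.

**Proposition 3.1.** *For every sequence $(h_k)$, both versions are $\epsilon$-leader-following with $\epsilon=8\sqrt{A/M}+2/M$.*

See Appendix A.1 for the proof.

### 3.2 Chain Length

**Definition 2 (Chain length).** *Let $Y(z,t)\ge0$ be bounded and equal to $Y_k(z)$ in round $k$. For $t$ in round $K$, let $\omega_k$ be the length of the part of round $k$ up to time $t$. Define*

$$L[Y](x,t):=\max_{0=z_0\le z_1\le\dots\le z_K=x}\ \sum_{k=1}^K\sqrt{\omega_k\int_{z_{k-1}}^{z_k}Y_k(z)\,dz}. \tag{2}$$

This is the largest value of $\int\sqrt{Y\,dz\,dt}$ along an increasing curve from $(0,0)$ to $(x,t)$. The following properties come from the definition, the Cauchy–Schwarz inequality, and $\sqrt{a+b}\le\sqrt a+\sqrt b$.

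- **(L1)** Splitting a round does not change $L$. If $Y$ does not depend on time, then $L^2=t\int_0^xY$.
- **(L2)** $|L[Y]-L[Y']|(x,t)\le\big(x\int_0^t\sup_{z\le x}|Y-Y'|\,ds\big)^{1/2}$.
- **(L3)** $L$ is continuous and nondecreasing in $x$ and $t$, and $L(x+\Delta,t)\le L(x,t)+\sqrt{\Delta\sup Y}$.
- **(L4)** If $(s,t]$ lies in round $k$ and $z\le x$, then $L(x,t)\ge L(z,s)+\big((t-s)\int_z^xY_k\big)^{1/2}$.

### 3.3 Welfare and Revenue

A *market* is a function $m(t)\in\{1,\dots,N\}$ that gives the number of rivals and is constant in each round. Its *phases* are its maximal intervals of constancy. The rivals may bid in any way that is independent of the focal bidder's current value and bid. The function $h_t$ is the resulting winning probability. If the rivals adapt, all quantities are conditional on the past.

The efficient allocation and the second-price payoff are

$$G(x,t):=F(x)^{m(t)},\qquad W^{\rm2nd}(x,t):=\int_0^t\Gamma_{m(s)}(x)\,ds.$$

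The *welfare loss* $D(t)$ is the expected difference between the highest value and the winner's value. We write $\bar D:=\int_0^1D\,dt$. The second-price auction has no welfare loss.

A run is *symmetric* if all bidders in each round use the same strategy and ties are broken uniformly. First-price revenue minus second-price revenue is then

$$\Delta\bar R=-\bar D-\int_0^1(m(t)+1)\,d\Xi(t),\qquad \Xi(t):=\int_0^1(W-W^{\rm2nd})(x,t)\,dF(x). \tag{3}$$

**Definition 3 (Efficient sequence).** *An efficient sequence is a sequence of $\epsilon$-leader-following runs, with $F$ and $N$ fixed, along which $\epsilon\to0$ and $\bar D\to0$.*

In a constant market, repeated equilibrium play gives an efficient sequence.

## 4 ANALYSIS OF LONG-RUN BEHAVIOR

### 4.1 Assumptions

Thm. 4.1 does not involve $F$. All later results use Asm. 1. Only the periodic part of Thm. 4.5 uses Asm. 2.

**Assumption 1 (Full support).** *$F$ is continuous and strictly increasing on $[0,1]$, with $F(0)=0$.*

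**Assumption 2 (Regular density).** *$F$ has a continuous positive density $f$ on $(0,1]$, and $xf(x)/F(x)\to\alpha\in(0,\infty)$ as $x\to0$.*

Asm. 2 covers every continuous positive density on $[0,1]$ and every power distribution $F(x)=x^\alpha$.

### 4.2 Payoff Identity

The following theorem replaces the envelope theorem (see Appendix B.1 for the full proof).

**Theorem 4.1 (Payoff identity).** *In every $\epsilon$-leader-following run, for all $x,t\in[0,1]$,*

$$\Big|\sqrt{W(x,t)}-L[X](x,t)\Big|\le7\epsilon^{1/16}. \tag{4}$$

*Proof Sketch.* Suppose that $\epsilon=0$ and that everything is smooth, and use subscripts for partial derivatives. The leading bid $b$ satisfies $U=(x-b)H$ and $U_x=H$. Zero regret gives $U_t=(x-b)X$. Eliminating $b$ and $H$ yields $U_xU_t=UX$, that is, $4(\sqrt U)_x(\sqrt U)_t=X$. This is the Hamilton–Jacobi equation of (2). The full proof uses finite differences and needs no smoothness. □

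**Remark on the theorem:** Two leader-following runs with the same allocation history have the same payoffs, and hence the same payments, up to the error. The algorithms, rivals, and reserve prices may all differ. By (L1), the theorem gives Myerson's formula when $X$ is constant in time. In general, the order of the rounds matters.

A small welfare loss forces $X$ to be close to $G$ (see Appendix A.2).

**Corollary 4.2 (Payoff under efficiency).** *Let $e(t):=\sup_x|X(x,t)-G(x,t)|$. Along every efficient sequence, $\int_0^1e\,dt\to0$ and $\sup_{x,t}|W-L[G]^2|\to0$.*

### 4.3 Welfare Dissipation

Efficiency thus prescribes the running average payoff of the highest value, namely $\ell(t):=L[G](1,t)^2/t$. We measure how far this quantity falls by

$$\mathrm{Drop}(m):=\sup_{0<s<t\le1}s\,(\ell(s)-\ell(t)).$$

**Theorem 4.3 (Dissipation criterion).** *For every $a>0$, there is $c=c(a,F,N)>0$ such that every $c$-leader-following run with $\mathrm{Drop}(m)\ge a$ has $\bar D\ge c$.*

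*Proof.* Take $x=1$. Since $H\le t$, we have $t(1-b)\ge U-g$. Multiply by $h_t(b)$ and take expectations. Using $X(1,t)\ge1-e(t)$ and $U\le t$, we obtain

$$tw\ge UX-\epsilon\ge W-te(t)-2\epsilon.$$

Hence $(W/t)'\ge-e/t-2\epsilon/t^2$. For $s<t$, integration gives

$$s\Big(\frac{W(1,s)}s-\frac{W(1,t)}t\Big)\le\int_0^1e\,dt+2\epsilon. \tag{5}$$

If no $c$ existed, there would be an efficient sequence with $\mathrm{Drop}(m)\ge a$. By (5) and Cor. 4.2, $\mathrm{Drop}(m)\to0$ along it, which is a contradiction. □

**Interpretation:** The average payoff of the highest value can fall only when that value loses auctions. Under efficiency it never loses. The market can therefore lower this payoff only by misallocating the item.

**Corollary 4.4 (Growth dissipates welfare).** *A market with finitely many phases whose first change is upward has no efficient sequence.*

*Proof.* Let the first two phases end at $s<t$ and have $m_1<m_2$ rivals. Then $\ell(s)=\Gamma_{m_1}(1)$, and

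$$L[G](1,t)=\max_y\Big\{\sqrt{s\Gamma_{m_1}(y)}+\sqrt{(t-s)\textstyle\int_y^1F^{m_2}}\Big\}<\sqrt{t\,\Gamma_{m_1}(1)}.$$

For $y<1$, this follows from $\int_y^1F^{m_2}<\int_y^1F^{m_1}$ and Cauchy–Schwarz. For $y=1$, it follows from $s<t$. Thus $\mathrm{Drop}(m)>0$. □

Under recurring variation, the loss persists (see Appendix B.2 for the full proof).

**Theorem 4.5 (Long-run welfare dissipation).** *Let round $k=1,2,\dots$ have $\mathsf m(k/M)$ rivals, where the pattern $\mathsf m:[0,\infty)\to\{1,\dots,N\}$ is one of the following.*

*(i) An irreducible continuous-time Markov chain with at least two states.*

*(ii) A non-constant periodic step function, in which case Asm. 2 is also assumed.*

*There is $c>0$, depending only on $F$ and the law of the pattern, with the following property. If the focal bidder uses Exm. 1 with memory $M\ge(A+1)/c$, then for any behavior of the rivals, the welfare losses $D_k$ satisfy almost surely*

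$$\liminf_{K\to\infty}\frac1K\sum_{k=1}^KD_k\ge c.$$

*Proof Sketch.* In (i), a long phase with few rivals is followed by a long phase with more rivals at a positive frequency, and $\ell$ then falls. In (ii), $\ell$ is periodic in calendar time, so it falls unless it is constant. If it were constant, the maximizer of (2) would have two independent one-sided derivatives at a change of $m$. We show that only one direction is compatible with its behavior in the distant past. □

**Remark on the theorem:** The constant $c$ does not depend on $M$, the regularizer, or the grid. The loss therefore remains as exploration and discretization errors vanish. The bidders and the seller together are strictly worse off than in the second-price auction.

### 4.4 Payoff and Revenue Inequivalence

**Theorem 4.6 (Shrinking market).** *If $m$ is nonincreasing on $(0,t]$, then $L[G](x,t)^2\le W^{\rm2nd}(x,t)$. The inequality is strict if $x>0$ and $m$ is not constant on $(0,t]$.*

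*Consequently, fix a nonincreasing, non-constant market. Along every efficient sequence, each value $x>0$ earns strictly less than its second-price payoff in the limit. If the runs are symmetric, then also $\lim\Delta\bar R>0$.*

*Proof.* Merge the rounds into phases with $m_1>\dots>m_K$. Let $P_k(z):=\Gamma_{m_k}(z)/\Gamma_{m_k}(x)$. Since $F^{m_k}/F^{m_{k+1}}$ is strictly increasing, $P_k<P_{k+1}$ on $(0,x)$. For a maximizer in (2), Cauchy–Schwarz gives

$$\frac{L[G]^2}{W^{\rm2nd}}\le\sum_k\big(P_k(z_k)-P_k(z_{k-1})\big)=1+\sum_{k<K}\big(P_k(z_k)-P_{k+1}(z_k)\big)\le1.$$

This is strict if some $z_k$ lies in $(0,x)$. Otherwise one phase receives all of $[0,x]$, and $L[G]^2=\omega_k\Gamma_{m_k}(x)<W^{\rm2nd}$ when $K\ge2$.

Cor. 4.2 gives the payoff claim. With $t_k$ the end of phase $k$, summation by parts in (3) gives

$$\Delta\bar R=-\bar D-(m_K+1)\Xi(1)-\sum_{k<K}(m_k-m_{k+1})\Xi(t_k).$$

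In the limit, $\bar D=0$, $\Xi\le0$, and $\Xi(1)<0$. □

**Corollary 4.7 (Equivalence needs a constant market).** *A market with finitely many phases has an efficient sequence with $W\to W^{\rm2nd}$ at all $(x,t)$ if and only if it is constant.*

*Proof.* For a constant market, use equilibrium play. If the first change is upward, apply Cor. 4.4. If it is downward, apply Cor. 4.2 and Thm. 4.6 at the end of the second phase. □

## 5 POWER DISTRIBUTION

Thm. 4.6 leaves open when a shrinking market can be efficient. We settle this for power distributions and one change (see Appendix B.3 for the proof).

**Theorem 5.1 (Exact threshold).** *Let $F(x)=x^\alpha$, and let the number of rivals change once, from $m_1$ to $m_2\ne m_1$, at time $\tau\in(0,1)$. Put $p=\alpha m_1+1$ and $q=\alpha m_2+1$. An efficient sequence exists if and only if*

$$q<p\le2q.$$

*In that case, its runs can be taken symmetric.*

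For uniform values, $p$ and $q$ are the numbers of bidders. Efficiency is then possible exactly when the market shrinks by at most one half.

**Example 2 (From four bidders to two).** Let values be uniform and $\tau=1/3$. After the change, the construction in Appendix B.3 bids

$$\max\Big\{\frac x2,\ \frac{3x}4-\frac{3t-1}{8x}\Big\}.$$

We obtain $L[G](x,1)^2=x^2/3$, whereas $W^{\rm2nd}(x,1)=x^2/3+x^4/12$. The missing term is the whole payoff of the first phase, so the remaining bidders give back everything they earned before the change. Revenue is $41/90$, against $38/90$ in the second-price auction.

## 6 CONCLUSION

For leader-following bidders, the allocation history determines payoffs through the chain length (Thm. 4.1). This identity shows that Markov or periodic variation in the number of bidders makes the first-price auction lose welfare, under the assumptions of Thm. 4.5. A decline either loses welfare or lowers the learner's payoff (Thm. 4.6).

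Several questions remain. We have not computed the size of the welfare loss or its division between the bidders and the seller. Thm. 5.1 constructs efficient leader-following runs, but does not show that Hedge in self-play finds them. Unbounded values and bandit feedback are not covered.

# Appendix

## A DERIVATIONS

### A.1 Proof of Prop. 3.1

*Condition (a).* Let $\pi$ and $\pi'$ be played at values $x<x'$. Suppose that $b<b'$, $\pi'_b>\pi_b$, and $\pi'_{b'}<\pi_{b'}$. Then both bids are allowed at both values, and optimality gives

$$\eta\,(s(x,b')-s(x,b))\ge\psi'(\pi_{b'})-\psi'(\pi_b)>\psi'(\pi'_{b'})-\psi'(\pi'_b)\ge\eta\,(s(x',b')-s(x',b)).$$

This is impossible, because $s(x,b')-s(x,b)$ is nondecreasing in $x$. Thus $\pi'-\pi$ can change sign only from negative to positive. Hence $\pi'$ stochastically dominates $\pi$.

*Conditions (b) and (c).* Fix $x$, and let $\Phi(s)$ be the maximal value in Exm. 1. The maximizer $\pi=\nabla\Phi(s)$ satisfies

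$$\max_bs(b)-A/\eta\le\Phi(s)\le\langle\pi,s\rangle\le\max_bs(b). \tag{A1}$$

The conjugate of a function that is $(1/\eta)$-strongly convex in $\ell_1$ is $\eta$-smooth in $\ell_\infty$ [18]. Also, $\|s_k-s_{k-1}\|_\infty\le\mu$ and $1-\gamma\le\mu\le1/M$. With $w_k$ the payoff in round $k$, these facts give

$$|\Phi(s_k)-\gamma\Phi(s_{k-1})-\mu w_k|\le\mu\,(A/\eta+\eta/M).$$

Sum these inequalities with discounting, and use $\sum_{j\le k}\mu\gamma^{k-j}\le1$ and (A1). We obtain

$$\Big|\sum_{j\le k}\mu\gamma^{k-j}w_j-\max_bs_k(b)\Big|\le3A/\eta+\eta/M.$$

At the end of round $k$, the quantities $W$ and $(x-b)H$ equal this discounted payoff and $s_k(b)$ times a common factor. The factor is at most $1/(1-e^{-1})<2$. Within a round, each of $W$, $U$, and $(x-b)H$ increases by at most $2/M$. So (c) holds with $6A/\eta+2\eta/M+2/M=\epsilon$, and (b) follows from (A1). □

### A.2 Proof of Cor. 4.2

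Fix $\theta>0$ and a time with $e(t)>\theta$. Suppose that $X(x_0)>G(x_0)+\theta$. The interval on which $G$ rises from $G(x_0)$ to $G(x_0)+\theta/2$ has $F$-mass at least $\theta/(2N)$. By monotonicity, $X-G\ge\theta/2$ there. The opposite case is symmetric. In both cases,

$$\int|X-G|\,dF\ge\theta^2/(4N).$$

Let $x$ be the focal value and $y$ the highest rival value. Consider the event that the focal bidder wins with $x<y$ or loses with $x>y$. Its probability is at least $\int|X-G|\,dF$, and on it the loss is at least $|x-y|$.

By continuity of $F$, there is $d>0$ with $\Pr(|x-y|\le d)\le\theta^2/(8N)$ for all $m\le N$. Then $D(t)\ge d\theta^2/(8N)$. Therefore

$$\int_0^1e\,dt\le\theta+\frac{8N\bar D}{d\theta^2}.$$

Since $\theta$ is arbitrary, $\int e\to0$. The second claim follows from Thm. 4.1 and (L2). □

## B PROOFS

### B.1 Proof of Thm. 4.1

**Step 1: Difference inequalities.** For $0<\delta\le1$, let $\partial^+$ and $\partial^-$ be the forward and backward difference quotients in $x$ with step $\delta$. The latter is used only for $x\ge\delta$. For every bid,

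$$U(x\pm\delta,t)\ge(x\pm\delta-b)H(b,t)=U(x,t)-g\pm\delta H(b,t).$$

Thus $\partial^-U-g/\delta\le H\le\partial^+U+g/\delta$. Multiply by $(x-b)h_t(b)\in[0,1]$, substitute $(x-b)H=U-g$, and take expectations. We obtain

$$w\,\partial^+U\ge UX-2\epsilon/\delta,\qquad w\,\partial^-U\le UX+\epsilon/\delta. \tag{B1}$$

**Step 2: Upper bound.** Put $\zeta=2\epsilon^{1/8}$. We may assume $\zeta<1$. Let

$$\Delta=\zeta^2,\qquad\delta=\zeta^4/12,\qquad\Delta'=\Delta-\delta.$$

On $[0,2]$, define $Y(x,t)=X(\min\{x,1\},t)+\zeta^2\le2$. In this step, write $L=L[Y]$ and set

$$\phi(x,t):=\zeta+\frac1\Delta\int_x^{x+\Delta}L(z,t)\,dz.$$

We claim that $W<\phi^2$. Fix $x$ and consider the finite set $\{x,x-\delta,x-2\delta,\dots\}\cap[0,1]$. The claim holds at time $0$. Suppose that it first fails on this set at time $t$ and point $y$, so that $W(y,t)=\phi(y,t)^2$. Since $y\ge W(y,t)\ge\zeta^2>\delta$, the point $y-\delta$ also belongs to the set. Put $J=L(y+\Delta',t)-L(y,t)$.

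We first bound $w$. For $\lambda>0$, small $r>0$, and $z\ge y+\lambda r$, (L4) and the monotonicity of $Y$ give

$$L(z,t)\ge L(z-\lambda r,t-r)+r\sqrt{\lambda Y(y,t)}.$$

Integrate this over $[y+\lambda r,y+\Delta']$, and use $L(z,t)\ge L(z,t-r)$ on the rest of $[y,y+\Delta]$. By continuity of $L$,

$$\Delta\,(\phi(y,t)-\phi(y,t-r))\ge r\big(\Delta'\sqrt{\lambda Y}-\lambda J\big)-o(r).$$

Since $t$ is the first contact, $rw\ge\phi(y,t)^2-\phi(y,t-r)^2$. Hence $w\ge2\phi\,(\Delta'\sqrt{\lambda Y}-\lambda J)/\Delta$ for every $\lambda>0$. This forces $J>0$, and optimizing over $\lambda$ gives

$$w\ge\frac{\phi\,\Delta'^2Y}{2\Delta J}. \tag{B2}$$

We next bound $\partial^-W$. By (L3),

$$\frac{\delta J}{\Delta}\le\phi(y,t)-\phi(y-\delta,t)\le\delta\sqrt{2/\Delta}\le\frac{2\phi\delta}\Delta.$$

Therefore $\partial^-W\ge\partial^-(\phi^2)\ge2\phi\Delta'J/\Delta^2$. Multiplying by (B2), we obtain at $(y,t)$

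$$w\,\partial^-W\ge W(\Delta'/\Delta)^3Y\ge W(1-\zeta^2/4)(X+\zeta^2)\ge WX+\zeta^4/2.$$

However, (B1) and condition (c) give $w\,\partial^-W\le WX+4\epsilon/\delta=WX+3\zeta^4/16$. This contradiction proves the claim. By (L2) and (L3),

$$\sqrt W\le L[X]+(2+\sqrt2)\zeta\le L[X]+7\epsilon^{1/8}.$$

**Step 3: Lower bound.** Now put $\Delta=\epsilon^{1/4}$ and $\delta=\Delta^2$, and write $L=L[X]$. We may assume $\Delta\le1/2$. For $x\le1-\Delta$, let $\langle\cdot\rangle$ denote the average over $[x,x+\Delta]$, and set

$$\Psi(x,t):=\langle W\rangle+5\Delta x+\Delta t.$$

This function is Lipschitz and satisfies $U-\Delta\le\Psi\le U+8\Delta$. Moreover,

$$\langle\partial^+U\rangle\le\frac{U(x+\Delta,t)+\delta-U(x,t)}\Delta\le\frac{W(x+\Delta,t)-W(x,t)}\Delta+3\Delta.$$

Thus, in each round and for almost every $x$, we have $\Psi_x\ge\langle\partial^+U\rangle+2\Delta$ and $\Psi_t=\langle w\rangle+\Delta$. By Cauchy–Schwarz, (B1), and the monotonicity of $UX$ in $x$,

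$$\langle w\rangle\langle\partial^+U\rangle\ge\big\langle\sqrt{w\,\partial^+U}\big\rangle^2\ge U(x,t)X(x,t)-2\Delta^2.$$

It follows that

$$\Psi_x\Psi_t\ge UX\ge(\Psi-8\Delta)X. \tag{B3}$$

Take a maximizer $(z_k)$ for $L(x,t)$, and put $I_k=\int_{z_{k-1}}^{z_k}X_k$. We build an increasing curve from $(0,0)$ to $(x,t)$. If $I_k>0$, it crosses round $k$ along the graph

$$s(z)=t_{k-1}+\frac{\omega_k}{I_k}\int_{z_{k-1}}^zX_k,$$

with length element $\sqrt{X_ks'}\,dz$. If $I_k=0$, it follows a segment, to which we assign length zero. The total length is $L(x,t)$, and the length up to any point $P$ is at most $L(P)$.

Along the curve, $\Psi$ is continuous and nondecreasing and starts at $0$. Let $P$ be the last point with $\Psi\le8\Delta$. After $P$, (B3) gives, almost everywhere on the graphs,

$$\frac d{dz}\sqrt{\Psi-8\Delta}=\frac{\Psi_x+\Psi_ts'}{2\sqrt{\Psi-8\Delta}}\ge\sqrt{Xs'}.$$

Hence $L(x,t)\le L(P)+\sqrt{U(x,t)}$. Also, $U(P)\le9\Delta$.

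It remains to bound $L(P)$. Write $P=(z,s)$ and $r=3\sqrt\Delta$. If $z\le r$, then $L(P)\le\sqrt r$. Otherwise, since there is no overbidding,

$$\int_0^sX(z-r,s')\,ds'\le H(z-r,s)\le U(P)/r\le r.$$

Then (L2) and (L3) give $L(P)\le2\sqrt r=2\sqrt3\,\Delta^{1/4}$.

Extending the bound to $x>1-\Delta$ costs $\sqrt\Delta$ by (L3), and $\sqrt U\le\sqrt W+\sqrt\epsilon$. In total, $L\le\sqrt W+6\epsilon^{1/16}$. □

### B.2 Proof of Thm. 4.5

We first treat a periodic market with an infinite past. Its phases accumulate geometrically at $t=0$, and we define $L$ by (2) with nondecreasing sequences $(z_k)_{k\le K}$. The series converges uniformly, so the maximum is attained. Properties (L1) and (L2) still hold.

**Lemma B.1.** *Let Asm. 2 hold. Let $m$ on $(0,\infty)$ be non-constant, with $m(Rt)=m(t)$ for some $R>1$ and finitely many phases per period. Then $\ell(Rt)=\ell(t)$, and $\ell$ is not constant.*

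*Proof.* Periodicity follows by scaling time in (2). Suppose that $\ell$ is constant.

Index the phases $(t_{k-1},t_k]$ by $k\in\mathbb Z$, and rescale so that $t_0=1$. Let

$$\rho=\max_kt_{k-1}/t_k<1,\qquad m_*=\min m,\qquad d_k=m_k-m_*.$$

Use the variable $\sigma=\Gamma_{m_*}(z)\in[0,\bar\sigma]$, and put $Q(\sigma)=F(z)$. The $k$-th term of (2) becomes $(\omega_k\int_{\sigma_{k-1}}^{\sigma_k}Q^{d_k})^{1/2}$. We have $Q(\bar\sigma)=1$ and $Q'(\bar\sigma)>0$. By l'Hôpital's rule, $\nu(\sigma):=\sigma Q'/Q$ tends to $\alpha/(\alpha m_*+1)$ at $0$. Thus $\nu$ is continuous on $[0,\bar\sigma]$.

**Step 1: Maximizers are strictly increasing and tend to $0$ in the past.** Call phase $k$ empty if $\sigma_{k-1}=\sigma_k$. If an empty phase exists, some empty phase is adjacent to a nonempty one.

- If their common endpoint is positive, moving it by $r$ gains order $\sqrt r$ and loses $O(r)$.
- If it is $0$, all earlier endpoints are $0$. Giving $[0,r]$ to an earlier phase with $d_j=0$ again gains order $\sqrt r$ and loses $O(r)$.

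So no phase is empty. Next suppose that $\sigma_{-\infty}>0$, and take a very early $k$ with $d_k=0$. The phases up to $k$ contribute at most $\sqrt{t_k(\sigma_k-\sigma_{-\infty})}$. Giving all of $[0,\sigma_k]$ to phase $k$ yields at least $\sqrt{(1-\rho)t_k\sigma_k}$, which is larger. Hence $\sigma_{-\infty}=0$.

**Step 2: Two independent derivatives.** Write $Q_k=Q(\sigma_k)$, and set

$$c_k=\frac1{\omega_k}\int_{\sigma_{k-1}}^{\sigma_k}Q^{d_k},\qquad v_k=c_kQ_k^{-2d_k}.$$

These definitions and the first-order conditions give

$$\int_{\sigma_{k-1}}^{\sigma_k}Q^{d_k}=\omega_kv_kQ_k^{2d_k},\qquad v_{k-1}Q_{k-1}^{2d_k}=v_kQ_k^{2d_k}. \tag{B4}$$

These equations determine each of $(\sigma_k,v_k)$ and $(\sigma_{k-1},v_{k-1})$ from the other. They define a local $C^1$ diffeomorphism at positive states.

Let $t$ be interior to phase $K$. Freezing the maximizer gives a smooth lower bound for $L[G](1,\cdot)$ that touches it at $t$. Since $L[G](1,t)=\sqrt{\ell t}$, comparing derivatives gives $c_K=\ell/t$.

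Extend $Q$ slightly beyond $\bar\sigma$ as an increasing $C^1$ function. For $t$ in a small compact neighborhood of $1$, define $(\sigma_0,v_0)$ by

$$\int_{\sigma_0}^{\bar\sigma}Q^d=\frac{(t-1)\ell}t,\qquad v_0=\frac\ell t\,Q(\sigma_0)^{-2d},$$

where $d=d_0$ for $t\le1$ and $d=d_1$ for $t>1$. For $t>1$, this is the actual state of the maximizer. For $t<1$, it continues the last phase up to time $1$ with the same $c_0$. In both cases, (B4) with the full phase lengths produces the maximizer for $k<0$.

As $t\to1$, every limit of maximizers is a maximizer for $t=1$. It is positive by Step 1 and is determined by (B4) from $(\bar\sigma,\ell)$. Thus each $(\sigma_k,v_k)$ is continuous in $t$, and is $C^1$ on each closed side of $t=1$. The one-sided derivatives of $(\sigma_0,v_0)$ at $t=1$ are

$$\big(-\ell,\ -\ell+2d\,\ell^2Q'(\bar\sigma)\big),\qquad d\in\{d_0,d_1\}.$$

Since $d_0\ne d_1$, they are linearly independent. The two one-sided derivatives of the maximizer therefore span all solutions of the linearization of (B4) at $t=1$.

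**Step 3: The distant past.** By Dini's theorem, $\sigma_k\to0$ uniformly in $t$ as $k\to-\infty$. All $o(1)$ terms below are uniform in $t$.

By (B4), $v_j\ge v_k$ for $j\le k$. Every period contains a phase with $d_j=0$, where $\sigma_j-\sigma_{j-1}=\omega_jv_j$. Hence $t_kv_k\le C\sigma_k$ for a constant $C$.

If $d_k\ge1$, then (B4) gives $\int_{\sigma_{k-1}}^{\sigma_k}(Q/Q_k)^{d_k}\le C\sigma_kQ_k$. Also, $Q(\sigma)/Q_k\ge(\sigma/\sigma_k)^{\max\nu}$ on this interval. Thus $\sigma_{k-1}/\sigma_k\to1$ and $Q_{k-1}/Q_k\to1$ along these phases.

Consequently, along all phases, $v_{k-1}/v_k\to1$ and eventually $\sigma_k-\sigma_{k-1}\le2\omega_kv_k$. Summing and using $t_k\le\rho^{|k|}$ gives

$$\sigma_k\le(\rho+o(1))^{|k|}. \tag{B5}$$

Put $A_k=d\sigma_k/dt$ and $B_k=t_k\,dv_k/dt$. With $d=d_k$ and $\nu_k=\nu(\sigma_k)$, the linearization of (B4) is

$$Q_{k-1}^dA_{k-1}=Q_k^dA_k-\frac{\omega_k}{t_k}Q_k^{2d}\Big(B_k+2d\nu_k\frac{t_kv_k}{\sigma_k}A_k\Big),$$

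$$B_{k-1}=\frac{t_{k-1}v_{k-1}}{t_kv_k}B_k+2d\,\frac{t_{k-1}v_{k-1}}{\sigma_k}\Big(\nu_kA_k-\nu_{k-1}\frac{\sigma_k}{\sigma_{k-1}}A_{k-1}\Big).$$

Let $E_k$ denote any term of size $o(1)(|A_k|+|B_k|)$. If $d\ge1$, the first equation gives $A_{k-1}=A_k+E_k$. The last bracket in the second equation is then $E_k$, by continuity of $\nu$. The case $d=0$ is explicit. In both cases,

$$|A_{k-1}-A_k|\le|B_k|+|E_k|,\qquad|B_{k-1}|\le\rho|B_k|+|E_k|. \tag{B6}$$

**Step 4: An invariant cone.** Choose $\chi>0$ and $\rho'$ with $\rho<\rho'<1-2\chi$. By (B6), there is $k_0$ such that the following hold for every solution of the linearization and every $k\le k_0$.

- If $|B_k|<\chi|A_k|$, the same holds at $k-1$, and $A_{k-1}/A_k\ge1-2\chi$.
- Otherwise, $|B_{k-1}|\le\rho'|B_k|$.

Suppose that a one-sided derivative at $t=1$ satisfies $|B_k|<\chi|A_k|$ for some $k\le k_0$. By continuity, this also holds on a one-sided interval of $t$, with a fixed sign of $A_k$. Integrating over that interval gives

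$$|\sigma_j(t)-\sigma_j(1)|\ge c'(1-2\chi)^{|j|}\quad\text{for all }j\le k,$$

with $c'>0$. This contradicts (B5).

Both one-sided derivatives therefore stay outside the cone, and so both are $O(\rho'^{|k|})$. By Step 2, every solution at $t=1$ then decays at this rate. The solution equal to $(1,0)$ at $k_0$ does not, which is a contradiction. □

*Proof of Thm. 4.5.* For $K\ge M$, consider the run formed by the first $K$ rounds. Let $\bar D_K$ be its weighted loss, and put $T=K/M$. By Prop. 3.1, its $\epsilon$ is small when $(A+1)/M$ is small. Calendar time $u$ corresponds to

$$t=\frac{e^u-1}{e^T-1}=e^{u-T}+O(e^{-T}).$$

We show that $\mathrm{Drop}\ge a$ for a set of $K$ of lower density at least $\beta$, where $a,\beta>0$ do not depend on $M$ once $M$ is large.

*Case (i).* Fix states $m_1<m_2$ and a large $r$. Consider the event that $\mathsf m=m_1$ on $[T-3r,T-2r]$ and $\mathsf m=m_2$ on $[T-r,T]$. On this event, (L1) and (L2) give

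$$\big|\sqrt{\ell(e^{-2r})}-\sqrt{\Gamma_{m_1}(1)}\big|,\ \ \big|\sqrt{\ell(1)}-\sqrt{\Gamma_{m_2}(1)}\big|\ \le\ e^{-r/2}+o(1)$$

as $M,T\to\infty$. Since $\Gamma_{m_1}(1)>\Gamma_{m_2}(1)$, a fixed large $r$ gives $\mathrm{Drop}\ge a>0$. The event has positive stationary probability $\beta$. By the ergodic theorem, almost surely it holds for a set of $K$ of density $\beta$.

*Case (ii).* Extend $\mathsf m$ periodically to $\mathbb R$, with period $P$, and put $m_T(t)=\mathsf m(T+\log t)$. By Lemma B.1, its function $\ell$ has a positive oscillation, which does not depend on $T$. A maximum precedes a minimum within $[e^{-2P},1]$. Hence $\mathrm{Drop}(m_T)\ge2a>0$ uniformly in $T$.

The market of the run differs from $m_T$ on a set whose measure tends to $0$ as $M,T\to\infty$. By (L2), a change on a set of measure $\theta$ changes $\mathrm{Drop}$ by at most $4\sqrt\theta$. Thus the claim holds with $\beta=1$.

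In both cases, Thm. 4.3 gives $\bar D_K\ge c(a,F,N)$ for these $K$. Finally, $\bar D_K\le2\sum_{k\le K}\mu\gamma^{K-k}D_k$, so

$$\sum_{K=M}^{K'}\bar D_K\le2\sum_{k\le K'}D_k.$$

The long-run average loss is therefore at least $\beta\,c(a,F,N)/2$. □

### B.3 Proof of Thm. 5.1

Cor. 4.4 excludes $p<q$, so let $p>q$. Write $\Lambda=L[G]^2$, and extend $G$ to all $x>0$ by the same powers. For $t\le\tau$, we have $\Lambda=tx^p/p$. For $t=\tau+s$,

$$\sqrt{\Lambda(x,t)}=\max_{0\le y\le x}\Big\{\sqrt{\tau y^p/p}+\sqrt{s(x^q-y^q)/q}\Big\}. \tag{B7}$$

**Existence for $p\le2q$.** The objective is strictly concave in $y^q$. Its maximizer solves

$$x^q=y^q+\frac{qs}{p\tau}\,y^{2q-p},$$

except that $y=0$ when $p=2q$ and $x^q\le qs/(p\tau)$. The envelope theorem gives $\Lambda_x\Lambda_t=\Lambda G$ and

$$\beta(x,t):=x-\frac{\Lambda}{\Lambda_x}=x\Big[1-\frac1q+\Big(\frac1q-\frac1p\Big)\Big(\frac yx\Big)^q\Big].$$

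These formulas also hold for $t\le\tau$, with $y=x$.

For $y>0$, we have $(x/y)^q=1+\frac{qs}{p\tau}y^{q-p}$. Thus $y/x$ is nondecreasing in $x$ and nonincreasing in $t$. So $\beta(\cdot,t)$ is an increasing bijection of $(0,\infty)$, and its inverse $\xi(b,t)$ is nondecreasing in $t$.

For $x>b$, the $x$-derivative of $\Lambda/(x-b)$ has the sign of $\beta-b$. Hence $\hat H(b,t):=\min_{x>b}\Lambda/(x-b)$ is attained at $\xi(b,t)$. Since $\Lambda_t=(x-\beta)G$, the envelope theorem gives

$$\hat H(b,t)=\int_0^tG(\xi(b,t'),t')\,dt'.$$

Let every bidder bid $\beta(x,t)$. The allocation is efficient, and $h_t(b)=G(\min\{\xi,1\},t)$, so $H\le\hat H$. Equality holds whenever $\xi(b,t)\le1$, because $\xi$ was no larger at earlier times. Therefore $U=\Lambda$ on $[0,1]$, and the bid $\beta(x,t)$ has gap zero. Also $w=(x-\beta)G=\Lambda_t$, so $W=U$.

Now freeze the strategies on rounds of length at most $1/j$, aligned with $\tau$. Within each phase, $h_t(b)$ and $w(x,t)$ are monotone in $t$. Hence $H$, $U$, and $W$ change by $O(1/j)$ uniformly. The resulting symmetric runs are $O(1/j)$-leader-following and have $\bar D=0$.

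**Non-existence for $p>2q$.** We use $s=t-\tau$ as the time argument. With $r=(y/x)^q$, (B7) becomes

$$\sqrt\Lambda=\sqrt{sx^q/q}\,\max_{0\le r\le1}\big\{\kappa r^{p/(2q)}+\sqrt{1-r}\big\},\qquad\kappa^2=\frac{\tau q\,x^{p-q}}{ps}.$$

The choice $r=0$ is optimal if and only if

$$\kappa\le\kappa_0:=\min_{0<r\le1}\frac{1-\sqrt{1-r}}{r^{p/(2q)}}.$$

Differentiation shows that this minimum is attained at $\sqrt{1-r_0}=v:=q/(p-q)$. Let $\xi(s)=Cs^{1/(p-q)}$ be the value of $x$ at which $\kappa=\kappa_0$. Then

$$\Lambda(x,s)=sx^q/q\ \ (x\le\xi),\qquad\Lambda(x,s)\ge\Lambda(\xi,s)(x/\xi)^{p-q}\ \ (x\ge\xi). \tag{B8}$$

For the second bound, use $r=r_0$ and the inequality $(1-v)\lambda^{p/2}+v\lambda^{q/2}\ge\lambda^{(p-q)/2}$, which is weighted AM–GM.

Choose $s_2\in(0,1-\tau]$ with $\xi(s_2)<1$, and put $b=(1-1/q)\xi(s_2)$. The function $\sigma(s):=\xi/(\xi-b)$ is decreasing where $\xi>b$, and $\sigma(s_2)=q$. Choose $s_1<s_2$ with $\sigma(s_1)=p-q$. Define $\hat H(s):=\Lambda(\xi,s)/(\xi-b)$. Direct differentiation gives, on $(s_1,s_2)$,

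$$\hat H'(s)=\frac{\sigma(p-\sigma)}{q(p-q)}\,\xi^{q-1}>\xi^{q-1}. \tag{B9}$$

Suppose that an efficient sequence exists. By Cor. 4.2, $U\to\Lambda$ uniformly. Passing to a subsequence, $e\to0$ almost everywhere. The definition of $U$ gives $\limsup H(b,s_1)\le\hat H(s_1)$.

Fix $s\in(s_1,s_2)$ and $x\in(\xi,1]$. Every bid $b'\le b$ satisfies

$$(x-b')H(b',s)\le U(\xi,s)\frac{x-b'}{\xi-b'}\le U(\xi,s)\frac{x-b}{\xi-b}.$$

By (B8) and $\sigma<p-q$, the limit of the right side is below $\Lambda(x,s)$. By condition (b), value $x$ therefore bids above $b$ with probability tending to one. Hence $X(x,s)\ge(1-o(1))h_s(b)$. Letting $x\downarrow\xi$ gives $\limsup h_s(b)\le\xi(s)^{q-1}$ for almost every $s$. The reverse Fatou lemma and (B9) yield

$$\limsup H(b,s_2)<\hat H(s_2)=s_2\,\xi(s_2)^{q-1}. \tag{B10}$$

Finally, take $s=s_2$ and $b<x<\xi$. Every bid $b'>b$ satisfies

$$(x-b')H(b',s_2)\le U(\xi,s_2)\frac{x-b}{\xi-b}.$$

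The limit of the right side is the tangent at $\xi$ to the strictly convex function $s_2x^q/q$, so it is below $\Lambda(x,s_2)$. Thus the supremum defining $U(x,s_2)$ can eventually be restricted to $b'\le b$. For $x'<x$, this gives

$$U(x,s_2)-U(x',s_2)\le(x-x')H(b,s_2).$$

Pass to the limit along the sequence, and then let $x',x\uparrow\xi$. We obtain $\liminf H(b,s_2)\ge s_2\,\xi(s_2)^{q-1}$, which contradicts (B10). □
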